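# Which Pseudo-Independent Models Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Wong and Cercone constructed probabilistic models in which every proper subset of the variables is independent, although the only independence map is the complete graph. We ask which families of independent subsets can occur together with which graphs. For chordal graphs, we show that a single closure rule is necessary and sufficient, and that strictly positive models realize every family obeying it. We also give a complete polynomial time test for the conditional independences that a chordal graph and a family jointly imply. Neither result extends to all graphs. The rule is insufficient for every nonchordal graph, and for arbitrary graphs both questions are undecidable.

## 1 INTRODUCTION

Algorithms that learn belief networks commonly detect dependence by examining a few variables at a time. Pseudo-independent (PI) models defeat this strategy. Theorem 1 of [Xiang 96] gives, for each $\eta\ge3$, models over $\eta$ binary variables in which any $\eta-1$ variables are independent, while any two are dependent given the rest. That paper also gives examples of partial and embedded PI models, and leaves their general characterization open.

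The theorem prescribes two things: the family of independent subsets and the independence map (I-map). Each is understood separately. When no graph is prescribed, every family closed under subsets and containing the singletons occurs [Geiger 91, Matus 94], and the corresponding distributions have been parameterized [Boege 22]. When no family is prescribed, every undirected graph occurs [Geiger 93]. Later work on PI models treats recursively embedded submodels [Hu 97] and parameter counts [Xiang 03]. The closest work on both constraints together studies the geometry of Gaussian models with zeros in the covariance matrix and its inverse [Boege 21]. We know of no earlier result that determines which pairs occur for discrete variables.

In this paper, we determine these pairs for all chordal graphs, that is, for all decomposable models. The theorem of [Xiang 96] is the case of the complete graph and the family of proper subsets. We then prove that no decidable characterization covers all graphs. Undecidability was known for unrestricted conditional independence statements [Li 22, Kuhne 22] and for two Bayesian network structures [Li 24]. Our constraints consist only of one undirected graph and unconditional independence.

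Section 2 fixes the terminology. Section 3 treats chordal graphs, and Section 4 treats the others. Section 5 notes what remains open.

## 2 TERMINOLOGY

Let $N$ be a set of $\eta$ variables, each with finitely many values. A *probabilistic domain model* (PDM) is a joint distribution $P(N)$. We write $Ind(U,Z,V)$ when $U$ and $V$ are conditionally independent given $Z$. A set $F$ is *independent* if $P(F)=\prod_{X\in F}P(X)$.

A *pattern* is a family $\Delta$ of subsets of $N$ that contains all singletons and is closed under taking subsets. The *pattern of a PDM* is the family of all its independent sets.

Graphs are undirected and have node set $N$. A graph $G$ is an *I-map* if $Ind(U,Z,V)$ holds whenever $Z$ separates $U$ from $V$. It is *minimal* if deleting any link destroys this property. A *clique* is a maximal complete set. A node is *private* if it lies in just one clique, and *shared* otherwise. A graph is *chordal* if every cycle of length at least four has a chord. We use three standard facts [Lauritzen 96].

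**F1** If $P$ is a product of nonnegative functions on complete sets of $G$, then $G$ is an I-map.

**F2** A chordal graph has at most $\eta$ cliques. They can be arranged in a *junction tree*, in which the cliques containing any given node form a subtree. For a tree edge $CC'$, the set $C\cap C'$ meets every path of $G$ from a clique on one side to a clique on the other.

**F3** If a chordal graph is an I-map, then $P(N)=\prod_C P(C)/\prod_{CC'}P(C\cap C')$, with $0/0=0$. The products range over the vertices and edges of the junction tree. The formula remains valid when disjoint subtrees are each merged into one set.

## 3 PI MODELS OVER CHORDAL GRAPHS

Call a pattern $\Delta$ *closed over $G$* if it obeys the following rule, in which $S$ and $F$ may overlap.

**R** *Suppose $X\notin S\cup F$ and every path from $X$ to $F$ meets $S$. If $F\in\Delta$ and $S\cup\{X\}\in\Delta$, then $F\cup\{X\}\in\Delta$.*

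**Theorem 1** *Let $G$ be chordal. A pattern $\Delta$ is the pattern of a PDM with I-map $G$ if and only if it is closed over $G$. In that case, there is a strictly positive PDM with I-map $G$ for which the following hold.*

**S1** *A set is independent if and only if it belongs to $\Delta$.*

**S2** *For distinct $X,Y$, $Ind(\{X\},N\setminus\{X,Y\},\{Y\})$ fails if and only if some clique $C\notin\Delta$ contains both.*

**S3** *Private variables are binary, and shared variables have at most $4^\eta$ values.*

*If $N\notin\Delta$, there is a one-parameter family of such PDMs.*

Intuitively, whatever $F$ reveals about $X$ must pass through $S$. If $S$ reveals nothing, then neither does $F$. The theorem says that this is the only obstruction. Over a complete graph every pattern is closed, since the hypothesis of R forces $F\subseteq S$. Taking $\Delta$ to be the proper subsets of $N$ then gives Theorem 1 of [Xiang 96].

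The difficulty is to make a set spread over several cliques dependent without making any set in $\Delta$ dependent. We first identify the families of cliques that can do this.

### 3.1 ACTIVE FAMILIES

Let $T\subseteq N$ and let $\mathcal H$ be a family of cliques. The *boundary* of $\mathcal S\subseteq\mathcal H$ is

$$\partial(\mathcal S;\mathcal H,T)=\Big(\bigcup\mathcal S\Big)\cap\Big(T\cup\bigcup(\mathcal H\setminus\mathcal S)\Big).$$

We call $\mathcal H$ *$T$-active* if no nonempty subfamily has its boundary in $\Delta$. This property persists when $T$ is enlarged.

To *prune* a family for $T$, we repeatedly delete a nonempty subfamily whose boundary, relative to the current family and $T$, lies in $\Delta$. The process ends with a $T$-active family, which may be empty.

**Lemma 2** *Let $\mathcal H$ be any stage in a pruning of $\mathcal H_0$ for $T$. If $\mathcal A\subseteq\mathcal H_0$ is $T'$-active for some $T'\subseteq T\cup\bigcup\mathcal H$, then $\mathcal A\subseteq\mathcal H$.*

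Proof:

Otherwise, consider the first step that deletes a member of $\mathcal A$. Say it deletes $\mathcal S$ from $\mathcal H_i$. Both $\mathcal H$ and $\mathcal A\setminus\mathcal S$ are contained in $\mathcal H_i\setminus\mathcal S$. Hence

$$\partial(\mathcal S\cap\mathcal A;\mathcal A,T')\subseteq\partial(\mathcal S;\mathcal H_i,T)\in\Delta,$$

so $\mathcal A$ is not $T'$-active. □

**Lemma 3** *Let $\Delta$ be closed over a chordal graph, and let $\mathcal J$ be a subtree of its junction tree. If $T\subseteq\bigcup\mathcal J$ and $T\notin\Delta$, then $\mathcal J$ contains a nonempty $T$-active family.*

Proof:

We use induction on $|\mathcal J|$. We may assume that $T$ is a minimal set outside $\Delta$. Suppose a pruning of $\mathcal J$ for $T$ ends with the empty family, and let $\mathcal H$ be its last nonempty stage. Then $T\cap\bigcup\mathcal H\in\Delta$, so some $X\in T$ lies in no member of $\mathcal H$. When $|\mathcal J|=1$, this is already a contradiction.

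Otherwise, the cliques of $\mathcal J$ containing $X$ lie in one component $\mathcal J'$ of the forest $\mathcal J\setminus\mathcal H$. Put

$$T'=\Big(\bigcup\mathcal J'\Big)\cap\Big(T\cup\bigcup\mathcal H\Big)\qquad(1)$$

and $S=T'\setminus\{X\}$.

We claim that $S$ meets every path from $X$ to any $Y\in T\setminus\{X\}$. If $Y\in\bigcup\mathcal J'$, then $Y$ itself is in $S$. If not, follow the tree from $\mathcal J'$ to a clique of $\mathcal J$ containing $Y$. This route leaves $\mathcal J'$ by an edge $CC'$ with $C\in\mathcal J'$ and $C'\in\mathcal H$. Since $X\notin C'$, we have $C\cap C'\subseteq S$, and F2 proves the claim.

If $T'$ were in $\Delta$, rule R with $F=T\setminus\{X\}$ would give $T\in\Delta$. Thus $T'\notin\Delta$. By induction, $\mathcal J'$ contains a nonempty $T'$-active family. Lemma 2 places this family inside $\mathcal H$, which is disjoint from $\mathcal J'$. This is a contradiction. □

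### 3.2 THE CONSTRUCTION

Our building block couples parity distributions of the kind used in [Xiang 96], one for each clique of a $T$-active family $\mathcal H$.

Give each node $X$ a vector of bits $a_{X,C}$, indexed by the cliques $C\in\mathcal H$ that contain $X$. The vector is unrestricted if $X\in T$, and must have even sum if $X\notin T$. Let $Q$ make these vectors independent and uniform. Define

$$\chi_C=(-1)^{\sum_{X\in C}a_{X,C}},\qquad\chi_{\mathcal S}=\prod_{C\in\mathcal S}\chi_C.$$

The function $\chi_{\mathcal S}$ is a product of one sign per node. The sign of $X$ is constant exactly when $\mathcal S$ uses none of its bits, or uses all of them and $X\notin T$. This gives the following property.

$(*)$ *The sign of $X$ in $\chi_{\mathcal S}$ has mean zero under $Q$ if $X\in\partial(\mathcal S;\mathcal H,T)$, and is identically $1$ otherwise.*

For $0<\theta<1$, the *parity model* of $(T,\mathcal H)$ is $P=Q\prod_{C\in\mathcal H}(1+\theta\chi_C)$. Expanding the product and using $(*)$, we obtain for each $F\subseteq N$

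$$P(F)=Q(F)\sum_{\mathcal S:\ \partial(\mathcal S;\mathcal H,T)\subseteq F}\theta^{|\mathcal S|}\chi_{\mathcal S}.\qquad(2)$$

If $F\in\Delta$, only $\mathcal S=\emptyset$ contributes. Hence $P$ sums to one (take $F=\emptyset$) and every set in $\Delta$ is independent. The model is strictly positive, and $G$ is an I-map by F1.

Proof of Theorem 1:

For necessity, assume the hypotheses of R in a PDM with I-map $G$. Then $X$ is independent of $S$, and independent of $F\setminus S$ given $S$. So $X$ is independent of $F$, and $F\cup\{X\}$ is an independent set.

For sufficiency, let $m$ be the number of sets outside $\Delta$. If $m=0$, use independent fair bits. Otherwise, Lemma 3 provides a nonempty $T$-active family $\mathcal H_T$ for every $T\notin\Delta$. When $T$ is a clique, we choose $\mathcal H_T=\{T\}$.

We combine the parity models of all the pairs $(T,\mathcal H_T)$.

- A shared node holds a *label* $T\notin\Delta$ and a vector for the model $(T,\mathcal H_T)$.
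- A private node $X$ holds one bit. In the model $(T,\mathcal H_T)$, this bit serves as $a_{X,C}$ if $X\in T$, and $a_{X,C}=0$ otherwise.

By F2, a shared node has at most $m2^\eta\le4^\eta$ values, which gives S3.

Let $Q$ make the nodes independent, with uniform labels and, given the labels, uniform vectors and bits. Write $\chi^T_C$ for the sign $\chi_C$ of the model $(T,\mathcal H_T)$. For $0<\theta<1/m^2$, define

$$P=Q\prod_C\psi_C,\qquad\psi_C=1+\theta\sum_T\chi^T_C.$$

The sum is over those $T$ for which $C\in\mathcal H_T$ and all shared nodes of $C$ have label $T$. Each $\psi_C$ is positive and depends only on the nodes of $C$.

To prove S1, fix the labels and expand the product. Each term is a power of $\theta$ times $\prod_T\chi^T_{\mathcal S_T}$, for pairwise disjoint families $\mathcal S_T\subseteq\mathcal H_T$. Cliques in different families have no common node, since such a node would carry two labels. By $(*)$, a term therefore survives averaging over the vectors and bits outside $F$ exactly when all the boundaries $\partial(\mathcal S_T;\mathcal H_T,T)$ lie in $F$.

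If $F\in\Delta$, only the term $1$ survives, so $P(F)=Q(F)$. Thus $P$ is a distribution, it has the single-variable marginals of $Q$, and all sets in $\Delta$ are independent. By F1, $G$ is an I-map.

If $F\notin\Delta$, consider the event that all vectors and bits in $F$ are zero. Every surviving term is positive on this event. When all labels equal $F$, the term $\chi^F_{\mathcal H_F}$ survives in addition to $1$. The event is thus more probable under $P$ than under $Q$, so $F$ is not independent. Its probability increases strictly with $\theta$, so different values of $\theta$ give different PDMs.

To prove S2, note that a clique in $\Delta$ belongs to no active family, and hence has $\psi_C=1$. If all cliques containing both $X$ and $Y$ are in $\Delta$, no factor involves both, and they are independent given the rest.

Now let $X,Y\in C\notin\Delta$. Give every shared node the label $C$. Then $\psi_{C'}=1$ for every other clique $C'$ that meets $C$, and $X$ and $Y$ each hold one free bit. Set all other vectors and bits to zero. As a function of the signs $s,s'$ of the two free bits, $P$ is proportional to

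$$a+bs+cs'+dss',\qquad a\ge1,\quad d\ge\theta,\quad0\le b,c\le m\theta.$$

The determinant of this $2\times2$ table is $4(ad-bc)\ge4(\theta-m^2\theta^2)>0$. So $X$ and $Y$ are dependent given the rest. □

### 3.3 CONSEQUENCES AND EXAMPLES

**Corollary 4** *A chordal graph $G$ is a minimal I-map of a PDM with pattern $\Delta$ if and only if $\Delta$ is closed over $G$ and every link lies in a clique outside $\Delta$.*

Proof:

Sufficiency follows from S2, and closure is necessary by Theorem 1. Suppose every clique containing a link $XY$ is in $\Delta$. Then each factor in F3 that involves both $X$ and $Y$ splits into single-variable factors. By F1, the link can be deleted. □

As an example, let $G$ have cliques $\{X_1,X_2,X_3\}$ and $\{X_2,X_3,X_4\}$. Let $\Delta$ consist of the five links and their subsets. This pattern is closed. Hence $G$ is a minimal I-map of a PDM in which every linked pair is independent and the only unlinked pair is dependent. If we add $\{X_1,X_2,X_3\}$ to $\Delta$, no PDM with I-map $G$ has the new pattern, since R then requires $\{X_1,X_4\}\in\Delta$.

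As a second example, let $G$ be complete with $\eta\ge4$, and let $H$ be a path through all nodes. Let $\Delta$ consist of the pairs not linked in $H$ and the sets of size at most one. The marginal of our PDM on $F$ is proportional to $1+\theta\sum_{T\subseteq F,\,T\notin\Delta}\chi^T_N$. By the determinant above, nodes linked in $H$ are dependent given any set of other nodes. The PC algorithm [Spirtes 91] with exact tests therefore returns the skeleton $H$. Every orientation of $H$ d-separates the two ends given the other nodes, contrary to S2. A connected output thus does not exclude a PI model, although [Xiang 96] suggested that it might.

The exponential bound in S3 cannot be replaced by a subexponential one.

**Proposition 5** *For $\eta=2n+1\ge5$, there is a closed pattern over a chordal graph with one shared node $Z$ such that, in every PDM with this pattern and I-map, $Z$ has at least $\binom n{\lfloor n/2\rfloor}$ values.*

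Proof:

Take the cliques $\{Z,X_1,\dots,X_n\}$ and $\{Z,Y_1,\dots,Y_n\}$. Let the minimal sets outside $\Delta$ be $X_I\cup\{Z\}$, $Y_I\cup\{Z\}$ and $X_I\cup Y_I$, for all index sets $I$ of size $\lfloor n/2\rfloor$.

If R failed, $F\cup\{X\}$ would contain one of these sets $T$, with $X\in T$. All neighbors of $X$ in $T$ would lie in $S$. If $T$ is complete, this gives $T\subseteq S\cup\{X\}$. If $T=X_I\cup Y_I$ and, say, $X\in X_I$, then $S\cup\{X\}$ contains $X_I$ together with $Z$ or all of $Y_I$. Both cases contradict $S\cup\{X\}\in\Delta$. So $\Delta$ is closed.

Since $X_I\cup Y_I$ is a minimal dependent set, there are products $f_I(X_I)$ and $g_I(Y_I)$ of mean-zero functions, one per variable, with $E[f_Ig_I]\ne0$. For $I\ne J$, the set $X_I\cup Y_J$ is independent, so $E[f_Ig_J]=0$. The matrix

$$E[f_Ig_J]=\sum_zP(z)\,E[f_I\mid z]\,E[g_J\mid z]$$

is therefore nonsingular. Its rank is at most the number of values of $Z$. □

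### 3.4 IMPLIED INDEPENDENCE

Let $\Delta$ be any pattern, closed or not, and prune the family of all cliques for $T$. By Lemma 2, the result $\mathcal H$ is the largest $T$-active family, whatever the order of deletion. Let $G_T$ link two nodes when a member of $\mathcal H$ contains both.

**Theorem 6** *Let $G$ be chordal, let $U,V,Z$ be disjoint, and put $T=U\cup V\cup Z$. Then $Ind(U,Z,V)$ holds in every PDM with I-map $G$ whose pattern contains $\Delta$ if and only if $Z$ separates $U$ from $V$ in $G_T$. If $\Delta$ is given by its maximal sets, this can be tested in polynomial time.*

Proof:

Take such a PDM. Its pattern $\Delta'$ is closed over $G$. For each component $\mathcal J'$ of the junction tree with $\mathcal H$ removed, define $T'$ by Equation (1). We claim that $T'\in\Delta'$. Otherwise, Lemma 3 gives a nonempty family in $\mathcal J'$ that is $T'$-active for $\Delta'$, and hence for $\Delta$. This contradicts Lemma 2.

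Merge each component into one set, apply F3, and sum out the nodes outside $T\cup\bigcup\mathcal H$. Each such node occurs in just one merged set and in no denominator. The factor of $\mathcal J'$ thus becomes $P(T')$, which splits into single-variable factors. Every other factor is a function on a member of $\mathcal H$. By F1, separation in $G_T$ implies $Ind(U,Z,V)$.

Conversely, take a shortest path in $G_T$ from $U$ to $V$ that avoids $Z$, with ends $X$ and $Y$. Its inner nodes lie outside $T$. Join two members of $\mathcal H$ when they share a node outside $T$. Then one component $\mathcal A$ of this relation covers both $X$ and $Y$.

Subfamilies of $\mathcal A$ have the same boundaries in $\mathcal A$ as in $\mathcal H$, so $\mathcal A$ is $T$-active. Only $\emptyset$ and $\mathcal A$ have their boundaries inside $T$. By Equation (2), the parity model of $(T,\mathcal A)$ satisfies

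$$P(T)=Q(T)\,(1+\theta^{|\mathcal A|}\chi_{\mathcal A}).$$

Both $X$ and $Y$ have nonconstant signs in $\chi_{\mathcal A}$. They are therefore dependent given $T\setminus\{X,Y\}$, so $Ind(U,Z,V)$ fails.

Finally, pruning takes at most $\eta$ steps. To find a step, take each maximal $F\in\Delta$ and join current cliques that share a node outside $F$. A subfamily has its boundary in $F$ exactly when it is a union of components that avoid $T\setminus F$. Such components can be found in polynomial time. □

## 4 BEHAVIOR OVER OTHER GRAPHS

Long cycles impose constraints that R does not express. We derive them by summing information inequalities around a cycle, a technique used in [Studeny 92].

Let $\Gamma(X)$ consist of $X$ and its neighbors. Let $\mu(X)$ be the mutual information $I(X;N\setminus\{X\})$. A set $S\not\ni X$ *screens* $X$ if $X$ is independent of all remaining nodes given $S$, or equivalently, if $I(X;S)=\mu(X)$.

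**Lemma 7** *Let $XY$ be a link of an I-map, and suppose $\Gamma(X)\setminus\{Y\}$ is independent. With $S=\Gamma(X)\setminus\{X,Y\}$, we have $\mu(X)\le\mu(Y)-I(Y;S)$. If $\mu(X)=\mu(Y)$, then $\Gamma(X)\setminus\{Y\}$ screens $Y$.*

Proof:

The neighbors of $X$ screen it, and $I(X;S)=0$. Hence

$$\mu(X)=I(X;Y\mid S)=I(Y;S\cup\{X\})-I(Y;S).$$

Both claims follow from $I(Y;S\cup\{X\})\le\mu(Y)$. □

### 4.1 CHORDLESS CYCLES

**Proposition 8** *Every nonchordal graph $G$ has a closed pattern that is not the pattern of any PDM with I-map $G$.*

Proof:

Let $X_1,\dots,X_n$ be a chordless cycle with $n\ge4$. Let $\Delta$ contain the sets that meet the cycle in at most one node or in exactly two consecutive nodes.

Rule R is immediate when $X$ is off the cycle. When $X$ is on it, $S$ contains at most one cycle node, so the cycle stays connected after removal of $S$. All cycle nodes of $F$ must then lie in $S$, and R holds again.

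Suppose a PDM has this pattern and I-map. Lemma 7 gives $\mu(X_i)\le\mu(X_{i+1})-I(X_{i+1};X_{i-1})$, with indices modulo $n$. Summing over $i$ shows that each $\{X_{i-1},X_{i+1}\}$ is independent. But these sets are not in $\Delta$. □

### 4.2 ARBITRARY GRAPHS

**Theorem 9** *No algorithm decides, given a graph $G$ and a pattern $\Delta$, whether $\Delta$ is the pattern of a PDM with I-map $G$. The same holds for minimal I-maps. The implication problem of Theorem 6 is also undecidable over arbitrary graphs.*

We rely on two published results. A matroid on a set $E$ is *entropic* if there are discrete variables $\xi_e$ and a constant $\lambda>0$ with $H(\xi_A)=\lambda\,\mathrm{rank}(A)$ for all $A\subseteq E$. It is *connected* if any two elements lie in a common circuit.

- It is undecidable whether a connected matroid is entropic [Kuhne 22, Theorems 1.2 and 7.3 and the proof of Corollary 8.4].
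- For a connected matroid of rank at least two, such variables $\xi_e$ are uniform on finite sets of a common size $q$ [Matus 99].

Matroids of smaller rank are always entropic, so we exclude them.

The idea is to store each $\xi_e$ as the difference of two nodes. One node alone reveals nothing, so neighborhoods stay independent enough for Lemma 7 to apply throughout the graph. The resulting equalities force the circuit relations. Masks arranged in a cycle, and sufficient statistics as a source of functional dependence, were used for two Bayesian networks in [Li 24].

Proof:

*The graph.* Fix a connected matroid of rank at least two and a basis $B$. For $e\notin B$, let $B_e\subseteq B$ be the set for which $B_e\cup\{e\}$ is a circuit. List all pairs $(C_j,c_j)$, $j=1,\dots,k$, in which $C_j$ is a circuit and $c_j\in C_j$. Every element occurs as some $c_j$.

The graph has a *hub* $K=B\cup\{u,v,t,t'\}$ and the *cells* listed in Table 1. A cell $\pi$ consists of two new nodes $\pi^0,\pi^1$. An *item* is a hub node or a cell. Each cell node *reads* the items shown in the table, where $W_0$ denotes $u$. The last column is used below.

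Table 1: The cells of the reduction.

| Cell $\pi$ | $\pi^0$ reads | $\pi^1$ reads | Value |
|---|---|---|---|
| $A_b$, $b\in B$ | $b$ | $K\setminus\{b\}$ | $\xi_b$ |
| $A_e$, $e\notin B$ | $A_b$ for $b\in B_e$ | $K\setminus\{u\}$ | $\xi_e$ |
| $D_j$ | $A_{c_j}$ | $A_e$ for $e\in C_j\setminus\{c_j\}$ | $\xi_{c_j}$ |
| $W_j$ | $W_{j-1},D_j$ | $K\setminus\{u\}$ | $u+\sum_{i\le j}\xi_{c_i}$ |
| $L$ | $t,t',W_k$ | $K\setminus\{u\}$ | $t+u+\sum_{i\le k}\xi_{c_i}$ |

We link all pairs of hub nodes except $tt'$. We link the two nodes of each cell. We also link each cell node to all nodes of the items it reads. This defines $G$.

Next we draw arrows along some links:

1. from each hub node other than $t,t'$ to every other hub node;
2. from $t$ and $t'$ to $L^0$;
3. from each cell node to its partner;
4. from each $\pi^0$ to all nodes of the items it reads, except from $L^0$ to $t,t'$.

The arrows form a strongly connected digraph. Indeed, they lead from the hub to $L$, down the cells $W_j$, and on to every $D_j$ and every $A_e$. From each $A_e$ they lead back to $B$, and from there to the whole hub.

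Let $R$ be the set of all nodes $\pi^0$, and write $X_e=A_e^1$. Let $\mathcal F$ consist of the sets $\Gamma(X)\setminus\{Y\}$ for all arrows $X\to Y$, and the sets $R\cup X_I$ for all $I$ independent in the matroid. We shall prove the following equivalence.

$(**)$ *The matroid is entropic if and only if there is a PDM with I-map $G$ in which all sets of $\mathcal F$ are independent and $N$ is not.*

*From the matroid to a PDM.* Regard the $\xi_e$ as integers modulo $q$. All are functions of $\xi_B$. Set $b=\xi_b$ for $b\in B$. Take $v,t,t'$ uniform and independent of each other and of $B$, and choose $u$ so that the hub sums to zero. The hub is dependent, but its proper subsets are independent and uniform. Give each $\pi^0$ a fresh uniform value, and let $\pi^1-\pi^0$ be the value of $\pi$ in Table 1. The resulting PDM is uniform on its support $\Omega$.

Because the masks $\pi^0$ are fresh, a set of nodes is independent whenever the values of the items it contains entirely are independent and uniform. This covers the sets $R\cup X_I$.

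The two nodes of a cell read no common item, apart from $t,t'$ in the case of $L$. Hence, for an arrow $X\to Y$, the items contained in $\Gamma(X)\setminus\{Y\}$ are:

- for types 1 and 2, all hub nodes but one;
- for type 3, the items read by $X$;
- for type 4, the cell of $X$ and the items read by $X$, except the item containing $Y$.

In every case their values are independent and uniform. For hub nodes this was noted above. The lists consisting of cells $A_e$ and $D_j$ have as values a single $\xi_e$ or a proper subset of a circuit. For $X=W_j^0$, the list consists of two of $W_{j-1},D_j,W_j$, and we use the independence of $u$ and $B$. For $X=L^0$, it consists of $t,t'$ and one of $W_k,L$, and we use the independence of $K\setminus\{v\}$.

We now show that $G$ is an I-map. It suffices to consider a partition $U,Z,V$ of $N$ with no link between $U$ and $V$. Given $\omega,\omega'\in\Omega$ that agree on $Z$, we must show that exchanging their $V$-parts gives points of $\Omega$.

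Call a node *moved* if it differs between $\omega$ and $\omega'$ and belongs to an item whose value also differs. Every item whose value differs contains a moved node. The items read by a cell node determine the value of its cell. So every moved cell node is adjacent to a moved node in an item that it reads. Since reading is acyclic, every moved node is connected through moved nodes to a moved hub node.

The moved hub nodes are connected among themselves unless they are exactly $t$ and $t'$. In that case the value of $L$ differs, and a moved node of $L$ joins them. Thus the moved nodes form a connected set, and by symmetry we may assume they lie in $U$.

Any node of $V$ that differs then belongs to a cell whose value is unchanged. Both nodes of that cell differ by the same amount and, being adjacent, both lie in $V$. Exchanging the $V$-parts only changes masks, so it stays within $\Omega$.

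*From a PDM to the matroid.* Take a PDM as in $(**)$. By Lemma 7 and strong connectivity, $\mu$ is constant. The constant is positive because $N$ is dependent. Moreover, $\Gamma(X)\setminus\{Y\}$ screens $Y$ for every arrow $X\to Y$.

Fix $j$, and put $c=c_j$, $C=C_j\setminus\{c\}$ and $X'=D_j^1$. The neighbors of $X'$ lie in $R\cup X_C$. Also, $\Gamma(D_j^0)\subseteq R\cup\{X_c,X'\}$, and $D_j^0$ has arrows to both $X_c$ and $X'$. Therefore:

(a) $R\cup X_C$ screens $X'$;

(b) $R\cup\{X_c\}$ screens $X'$;

(c) $R\cup\{X'\}$ screens $X_c$.

By (a) and (c), $I(X_c;R,X_C)=I(X_c;R,X_C,X')=\mu(X_c)$. So $R\cup X_C$ screens $X_c$ as well.

Let $\sigma_e$ be the conditional distribution of $X_e$ given all other nodes, regarded as a random variable. We have shown that $\sigma_c$ is almost surely a function of $(R,X')$, and also of $(R,X_C)$. By (b), $X'$ and $X_C$ are independent given $(R,X_c)$. Hence $\sigma_c$ is independent of itself given $(R,X_c)$, and so is a function of $(R,X_c)$. This holds for every element $c$.

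Next, $\sigma_c$ is a function of $(R,\sigma_C)$. To see this, start from $H(\sigma_c\mid R,X_C)=0$ and replace each $X_a$, $a\in C$, by $\sigma_a$ in turn. At each step, $\sigma_c$ and the list $O$ of the other conditioning variables are functions of $N\setminus\{X_a\}$. By the definition of $\sigma_a$, the variable $X_a$ is independent of $N\setminus\{X_a\}$ given $\sigma_a$. Thus

$$H(\sigma_c\mid O,\sigma_a)=H(\sigma_c\mid O,\sigma_a,X_a)=0.$$

Since $I(X_c;\sigma_c)=\mu(X_c)>0$ while $I(X_c;R)=0$, the variable $\sigma_c$ is not a function of $R$. Condition on a value of $R$ for which $\sigma_c$ is nonconstant.

Under this conditioning, $\sigma_I$ is independent for each independent set $I$ of the matroid, because $R\cup X_I\in\mathcal F$. In each circuit, every $\sigma_e$ is a function of the others. The joint entropy of a circuit is therefore the sum of its individual entropies with any one omitted, so these entropies are equal. By connectedness, all $\sigma_e$ have the same entropy $\lambda>0$. It follows that $H(\sigma_A)=\lambda\,\mathrm{rank}(A)$ for all $A$, which proves $(**)$.

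*Conclusion.* An algorithm for the first problem would decide $(**)$ by trying every pattern that contains $\mathcal F$ and omits $N$. An algorithm for minimal I-maps would do so by also trying every spanning subgraph of $G$. An algorithm for implication would do so by testing whether $G$ and $\mathcal F$ imply $Ind(\{X\},\emptyset,N\setminus\{X\})$ for every $X$. □

## 5 REMARKS

We have characterized the patterns of full, partial and embedded PI models over every chordal graph. The chordal graphs are exactly those for which rule R suffices, and no decidable condition can replace it over all graphs.

The models in Theorem 9 have zero probabilities, and their numbers of values are not bounded in advance. We have not determined whether the problem is decidable for strictly positive models over nonchordal graphs. Theorems 1 and 6 apply to every Bayesian network structure that is Markov equivalent to a chordal graph. The characterization for other directed structures remains open.
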